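# The Apparent Kronecker Rank of Spatial Blurring in Hyperspectral Image Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tensor methods for hyperspectral super-resolution usually model spatial degradation by one Kronecker product, whereas a rotated anisotropic blur is a sum of several. A fusion method, however, applies the blur to a single scene. We ask how many Kronecker terms are needed to reproduce the blur exactly on that scene. Consider a generic, sufficiently large square scene with $C$ spectral components, a downsampling factor $d$, and a kernel $\Phi$ of width at most $d$. With complex factors, the answer is $\min\{\operatorname{rank}\Phi,\lfloor C/(2d)\rfloor+1\}$, and this is also the least value that real factors attain on an open set of scenes. We further show that, for a low-resolution image of even side, every blur is reproduced by a single real separable operator when $C\le 2d-2$. Under a rank condition on the kernel, no such operator exists when $C\ge2d$. The results extend to scenes of low spatial rank and yield a threshold on the number of multispectral bands needed to detect nonseparability from data.

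**Index Terms**—Hyperspectral super-resolution, Kronecker rank, anisotropic blur, blind fusion, tensor restriction, Euler class.

## 1 Introduction

A hyperspectral image (HSI) has many spectral bands but coarse pixels, while a multispectral image (MSI) has fine pixels but few bands. Hyperspectral super-resolution (HSR) combines the two to estimate a super-resolution image (SRI) that is fine in both respects.

In the usual tensor formulation (TF-HSR), the HSI arises from the SRI through one vertical and one horizontal degradation matrix. Under this separable model, recovery guarantees are known for polyadic, Tucker, and block-term scenes [2]–[5].

Wang, Li, Gui, Du, and Fowler [1] showed that the Kronecker rank $\mathsf{kr}_D$ of the true degradation $D$ equals the rank of its kernel, and they proposed a generalized formulation (GTF-HSR) with $\mathsf{kr}_D$ terms. They also observed that an incorrect separable operator might still agree with $D$ on the scene being imaged. Their Corollary 3.1 excludes this possibility, but its hypotheses force $L\,\mathsf{kr}_D\le m$, where $L$ is the spatial rank of the scene and $m$ is the side of the HSI. For the kernels in their anisotropic experiments, this means $L\le3$, although the experiments use $L=256$.

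This suggests a quantitative question that, to our knowledge, has not been asked. How many Kronecker terms does a blur need on one scene? In particular, can one term suffice, and can the observed images reveal that it does not?

Work on Kronecker approximation and Kronecker rank [7], [8] concerns the operator on all inputs. Our question is closer to the theory of generic subrank, which asks when a diagonal tensor can be obtained from a generic tensor by linear maps on all three modes [9], [10]. In that theory, the real and complex answers can differ [11]. In our problem, the spectral mode is fixed, several terms share one core, and the target depends on that core.

Our contributions are as follows.

- We define the apparent Kronecker rank and prove a lower bound for fixed convolution kernels. In the setting of [1], it extends the impossibility of TF-HSR from $L\le3$ to $L\le192$.
- We show that the bound is attained under explicit conditions, which gives the formula in the abstract.
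- We prove that real separable operators reproduce every blur almost up to the limit set by this bound. In the setting of [1], this holds for $L\ge224$, and hence at the ranks used there.
- We show that the MSI needs about $2d$ bands before the data can refute a blind separable model.

Sec. 2 gives the background, and Sec. 3 states the results. Sec. 4 gives a linear construction, Sec. 5 evaluates the results in the setting of [1], and Sec. 6 concludes. The proofs are in Sec. 7.

## 2 Background

### 2.1 Tensors and Notation

Calligraphic letters denote tensors, $G_c$ is the $c$th frontal slice of $\mathcal G$, and $\times_n$ is the mode-$n$ product. The pseudo-inverse is denoted by $\dagger$. Pixel and kernel indices start at $0$. A property holds *generically* if it holds outside a proper algebraic subset. It then holds with probability 1 under every absolutely continuous distribution.

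### 2.2 Degradation and Scene Models

All images are square. The SRI is $\mathcal Z\in\mathbb R^{M\times M\times S}$, where $M=dm$. A nonzero kernel $\Phi\in\mathbb R^{\phi\times\phi}$, with $\phi\le M$, acts on a band $Z$ by

$$
D(Z)[i,i']=\sum_{p,p'=0}^{\phi-1}\Phi[p,p']\,Z[di+p,\,di'+p'],\qquad 0\le i,i'<m, \tag{2.1}
$$

with indices taken modulo $M$. The HSI $\mathcal X$ results from applying $D$ to every band. The MSI is $\mathcal Y=\mathcal Z\times_3R$, with $R\in\mathbb R^{s\times S}$.

The $k$-term formulation of HSR is

$$
\mathcal X=\sum_{r=1}^k\mathcal Z\times_1P_1^{(r)}\times_2P_2^{(r)},\qquad \mathcal Y=\mathcal Z\times_3R, \tag{2.2}
$$

with $m\times M$ factors $P_1^{(r)},P_2^{(r)}$. TF-HSR takes $k=1$. GTF-HSR takes $k=\mathsf{kr}_D$, the least number of terms that represents $D$ on all inputs. By [1, Prop. 3.1], $\mathsf{kr}_D=\operatorname{rank}\Phi$.

The following assumption is in force throughout.

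**Assumption 2.1.** *The scene is $\mathcal Z=\mathcal G\times_1U_1\times_2U_2\times_3U_3$, where $\mathcal G\in\mathbb R^{L\times L\times C}$, $U_1,U_2\in\mathbb R^{M\times L}$, $L\le M$, and $2\le C\le L^2$. The matrix $U_3\in\mathbb R^{S\times C}$ is fixed and has full column rank. The joint distribution of $(\mathcal G,U_1,U_2)$ is absolutely continuous.*

We write $Z_c=U_1G_cU_2^T$. When $L=M$, this is the linear mixing model with $C$ generic abundance maps.

### 2.3 Kernel Blocks and Gaussian Kernels

The *central block* of $\Phi$ consists of the rows and columns whose indices satisfy $\phi-d\le p\le d-1$. Its rank is denoted by $\rho$, with $\rho=0$ for an empty block. If $\phi\le d$, the central block is all of $\Phi$, so $\rho=\mathsf{kr}_D$.

If $\phi>d$, we also let $\rho'$ be the rank of the leading $d\times d$ block of $\Phi$, and we put $m'=m-\lceil\phi/d\rceil+1$.

An anisotropic Gaussian kernel (AGK) has entries proportional to

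$$
\exp\left(-\tfrac12\Lambda_{11}p^2-\Lambda_{12}pp'-\tfrac12\Lambda_{22}p'^2\right)
$$

in centered coordinates. Call it *rotated* if $\Lambda_{12}\ne0$. Every contiguous square block of a rotated AGK is a diagonally scaled Vandermonde matrix with distinct nodes. Hence $\mathsf{kr}_D=\phi$, $\rho=\max\{0,\min\{\phi,2d-\phi\}\}$, and, when $\phi>d$, $\rho'=d$.

## 3 The Apparent Kronecker Rank

We first define the apparent Kronecker rank and determine its value. We then consider real separable operators and blind HSR.

### 3.1 Surrogates and a Lower Bound

**Definition 3.1 (Apparent Kronecker Rank).** *A $k$-term surrogate for $D$ on $\mathcal Z$ is a collection of $m\times M$ matrices such that*

$$
\sum_{r=1}^kP_1^{(r)}Z_c\,(P_2^{(r)})^T=D(Z_c),\qquad c=1,\dots,C. \tag{3.1}
$$

*The apparent Kronecker rank $\mathsf{akr}$ is the least $k\ge1$ for which a real surrogate exists. Allowing complex matrices defines $\mathsf{akr}_{\mathbb C}$.*

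Thus $\mathsf{akr}\le k$ exactly when the true SRI satisfies (2.2) for some real factors. Clearly, $\mathsf{akr}_{\mathbb C}\le\mathsf{akr}\le\mathsf{kr}_D$.

For tuples $A=(A_r)$ and $B=(B_r)$ of matrices with $L$ columns, define

$$
\mu_{\mathcal G}(A,B)=\Big(\sum_{r=1}^kA_rG_cB_r^T\Big)_{c=1}^C.
$$

Since $U_1$ and $U_2$ generically have full column rank, a surrogate exists exactly when $(D(Z_c))_c$ is a value of $\mu_{\mathcal G}$ with $m\times L$ factors. Indeed, one may take $P_1^{(r)}=A_rU_1^\dagger$ and $P_2^{(r)}=B_rU_2^\dagger$. Comparing parameters with equations leads to

$$
\kappa(n)=\min\{k\ge1:\ k(2nL-k)\ge Cn^2\},\qquad \kappa=\kappa(m). \tag{3.2}
$$

Because $C\le L^2$, we have $\kappa(n)\le nL$.

This count alone gives no lower bound, since the target $D(Z_c)$ is a structured function of the same core. The first theorem shows that the structure does not help until $\rho$ terms are used.

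**Theorem 3.1.** *Generically, $\mathsf{akr}_{\mathbb C}\ge\min\{\rho,\kappa\}$. If $\phi>d$, then generically also $\mathsf{akr}_{\mathbb C}\ge\min\{\rho',\kappa(m')\}$.*

The second bound covers rotated AGKs that are too wide to have a central block. The proof is in Sec. 7.1.

### 3.2 The Exact Value

**Theorem 3.2.** *Suppose that $\kappa\le\rho$ and $\kappa m\le L$. Then $\mathsf{akr}_{\mathbb C}=\kappa$ generically, and $\mathsf{akr}=\kappa$ on a nonempty open set of real $(\mathcal G,U_1,U_2)$.*

For scenes of full spatial rank, the two theorems give a closed formula.

**Corollary 3.1.** *Let $L=M$ and $\phi\le d\le m$. For every kernel, generically,*

$$
\mathsf{akr}_{\mathbb C}=\min\Big\{\mathsf{kr}_D,\ \Big\lfloor\frac{C}{2d}\Big\rfloor+1\Big\}. \tag{3.3}
$$

*This is also the least value that $\mathsf{akr}$ takes on a set of positive measure.*

Each additional $2d$ spectral components therefore expose one more Kronecker term of the blur. Both statements are proved in Sec. 7.2.

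### 3.3 Real Separable Surrogates

Real quadratic systems can be unsolvable on open sets of data even when they have more unknowns than equations. For one term, a topological argument excludes this outside a narrow window.

**Theorem 3.3.** *Suppose that*

$$
2\lfloor L/2\rfloor\ge(C+2)\lceil m/2\rceil. \tag{3.4}
$$

*With probability 1, the scene has the following property. For all $X_1,\dots,X_C\in\mathbb R^{m\times m}$, there are real $P_1,P_2$ of full row rank such that $P_1Z_cP_2^T=X_c$ for every $c$. In particular, $\mathsf{akr}=1$ for every blur.*

**Corollary 3.2.** *Let $m$ and $L$ be even, and let $\rho\ge2$. A real separable surrogate exists with probability 1 if $L\ge(C+2)m/2$, and with probability 0 if $L\le Cm/2$. For $L=M$, these conditions become $C\le2d-2$ and $C\ge2d$, respectively.*

The proofs are in Sec. 7.3. For $L=M$, only $C=2d-1$ remains. At that value, Thm. 3.2 gives a complex surrogate generically and a real one on an open set.

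The real answer at $C=2d-1$ can depend on the scene, at least for odd $m$. Take $m=1$, $d=L=2$, $C=3$, and an invertible $2\times2$ kernel. If $K$ spans the orthogonal complement of $Z_1,Z_2,Z_3$, a separable surrogate exists exactly when $\det(\Phi+tK)$ has a real root $t$. Both outcomes occur on open sets.

### 3.4 Blind HSR

In blind HSR, the spatial factors are unknown. Say that the data *admit a $k$-term fit* if (2.2) holds for some real tensor in place of $\mathcal Z$ and some real factors.

**Corollary 3.3.** *Let $L=M$, let $m$ be even, and suppose that $\operatorname{rank}(RU_3)=s\ge2$. With probability 1:*

1. *if $s\le2d-2$, the data admit a one-term fit, whatever the blur;*
2. *if $1\le k<\rho$ and $s\ge2kd$, the data admit no $k$-term fit.*

The proof is in Sec. 7.4. Thus an exact separable fit is no evidence of a separable sensor when the MSI has few bands.

Moreover, when $C\le2d-2$, Thm. 3.3 maps almost every scene with spectral factor $U_3$ to the observed HSI. This supports imposing structure on blindly estimated factors, such as the convolution structure used in [6].

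## 4 A Linear Construction of Real Surrogates

The proof of Thm. 3.3 is not constructive. With about twice the number of terms in (3.2), one linear system suffices.

**Proposition 4.1.** *Let $k=\lceil Cm/L\rceil$, and suppose that $km\le L$. Generically, $\mathsf{akr}\le k$.*

*Proof.* Let $B_r$ be the $m\times L$ matrix that selects the $r$th group of $m$ coordinates. Let $\Gamma\in\mathbb R^{kL\times Cm}$ have block $(r,c)$ equal to $G_cB_r^T$. Then (3.1) becomes

$$
[A_1,\dots,A_k]\,\Gamma=[D(Z_1),\dots,D(Z_C)].
$$

The entries of $\Gamma$ are distinct entries of $\mathcal G$, and $kL\ge Cm$. Hence $\Gamma$ generically has full column rank, and multiplying the right side by $\Gamma^\dagger$ gives a solution. ∎

In the setting of Cor. 3.1, the real apparent rank therefore lies generically between (3.3) and $\min\{\mathsf{kr}_D,\lceil C/d\rceil\}$.

## 5 A Case Study

The anisotropic experiments of [1] use $m=32$, $d=8$, and rotated $9\times9$ AGKs, so $\mathsf{kr}_D=9$ and $\rho=7$. Their model has $C=12$ and $L=256$. For these kernels and $C=12$, the theorems give the following.

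| Spatial rank | Separable surrogate | Result |
|---|---|---|
| $4\le L\le192$ | None, with probability 1 | Thm. 3.1 |
| $193\le L\le223$ | Complex generically, real on an open set | Thm. 3.2 |
| $224\le L\le256$ | Real, with probability 1 | Thm. 3.3 |

At the ranks used in [1], a generic scene thus satisfies the TF-HSR equations exactly for suitable factors, although the blur has Kronecker rank 9. With $L=256$, we have $\mathsf{akr}_{\mathbb C}=\lfloor C/16\rfloor+1$ generically for $2\le C\le111$.

This is consistent with the poor performance of separable methods reported in [1]. A surrogate depends on the unknown scene, and it need not be a convolution, nonnegative, or well conditioned. Our results concern whether the true SRI solves the model equations, and they do not assert that it is the only solution.

## 6 Conclusion

The number of Kronecker terms that a blur needs on one scene is governed by the ratio of the spectral rank to twice the downsampling factor. We determined this number for complex factors and showed that real factors attain it on an open set. For one term and even $m$, we located the almost-sure real threshold to within one spectral component.

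For two or more terms, the almost-sure real value is determined only within a factor of two. The exact value when $\kappa<\rho$ and $\kappa m>L$, and the case of rectangular images, also remain open.

## 7 Supplemental Material

### 7.1 Proof of Thm. 3.1

We first show that a fixed kernel can produce arbitrary Kronecker sums as the spatial subspaces vary.

**Lemma 7.1.**

*(a) Given $A_r,B_r\in\mathbb C^{m\times L}$ for $r\le\rho$, there are $U_1,U_2\in\mathbb C^{M\times L}$ such that $D(U_1GU_2^T)=\sum_rA_rGB_r^T$ for every $G$. They can be chosen real if the $A_r,B_r$ are real.*

*(b) Let $\phi>d$. Given $A_r,B_r\in\mathbb C^{m'\times L}$ for $r\le\rho'$, there are $U_1,U_2\in\mathbb C^{M\times L}$ and $J\in\mathbb R^{m'\times m}$, depending on $\varepsilon>0$, such that $JD(U_1GU_2^T)J^T\to\sum_rA_rGB_r^T$ for every $G$ as $\varepsilon\to0$.*

*Proof.* (a) Let $I$ index the central block $\Phi_0$. Choose real vectors $u_r,v_r\in\mathbb R^I$ with $u_r^T\Phi_0v_t=\delta_{rt}$ for $r,t\le\rho$. For $p\in I$ and $0\le i<m$, put

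$$
U_1[di+p,:]=\sum_ru_r[p]A_r[i,:],\qquad U_2[di+p,:]=\sum_rv_r[p]B_r[i,:], \tag{7.1}
$$

and set the other rows to zero. No kernel index outside $I$ is congruent modulo $d$ to an index in $I$. Thus only $p,p'\in I$ contribute to (2.1), which gives

$$
D(U_1GU_2^T)=\sum_{r,t}(u_r^T\Phi_0v_t)A_rGB_t^T=\sum_rA_rGB_r^T.
$$

(b) Use the leading $d\times d$ block in place of $\Phi_0$. Define the rows by (7.1) for $0\le i<m'$, multiply them by $\varepsilon^i$, and set the other rows to zero. Let $J[i,i]=\varepsilon^{-i}$, with all other entries zero.

For $i<m'$ and $p<\phi$, we have $di+p<M$, so no index wraps around. The term of (2.1) indexed by $(p,p')$ therefore either vanishes or acquires the factor $\varepsilon^{\lfloor p/d\rfloor+\lfloor p'/d\rfloor}$. Only the leading block survives in the limit. ∎

The next argument adapts the classical fact that secant varieties grow strictly until they fill their linear span [12].

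*Proof of Thm. 3.1.* Let $(n,q)$ be $(m,\rho)$ or $(m',\rho')$, and let $1\le k<\min\{q,\kappa(n)\}$. Let

$$
V_k\subset\mathbb C^{L\times L\times C}\times\mathbb C^{n\times n\times C}
$$

be the Zariski closure of the pairs $(\mathcal G,\mu_{\mathcal G}(A,B))$ with $k$ terms and $n\times L$ factors.

The map $\mu_{\mathcal G}$ depends on the factors only through $\sum_r\operatorname{vec}(A_r)\operatorname{vec}(B_r)^T$, an $nL\times nL$ matrix of rank at most $k$. Hence

$$
\dim V_k\le L^2C+k(2nL-k)<L^2C+Cn^2. \tag{7.2}
$$

Let $N$ be the set of complex $(\mathcal G,U_1,U_2)$ for which

$$
\big(\mathcal G,\ (JD(U_1G_cU_2^T)J^T)_c\big)\in V_k\quad\text{for every }J\in\mathbb R^{n\times m}.
$$

This set is algebraic and contains every scene with $\mathsf{akr}_{\mathbb C}\le k$. It suffices to prove that it is proper.

Suppose that $N$ is the whole space. Since $V_k$ is closed, Lemma 7.1 gives $V_q\subset V_k$, and hence $V_{k+1}=V_k$. For any $n\times L$ matrices $A$ and $B$, the linear map

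$$
(\mathcal G,(X_c)_c)\longmapsto(\mathcal G,(X_c+AG_cB^T)_c)
$$

sends $V_k$ into $V_{k+1}=V_k$.

Every linear map $T:\mathbb C^{L\times L}\to\mathbb C^{n\times n}$ is a finite sum of maps $G\mapsto AGB^T$. Starting from $(\mathcal G,0)\in V_k$, we conclude that $(\mathcal G,(T(G_c))_c)\in V_k$ for every $T$. Since $C\le L^2$, the slices $G_c$ are generically independent, and the values $T(G_c)$ are then arbitrary. Thus $V_k$ is the whole space, contrary to (7.2). ∎

### 7.2 Proofs of Thm. 3.2 and Cor. 3.1

The following lemma will show that the differential of $\mu_{\mathcal G}$ is surjective. The device of counting endomorphisms by Jordan type comes from quiver theory [13]. The easy case $j=0$ concerns zero blocks of generic tensors, which have been studied before, for example in [14, Sec. 4].

**Lemma 7.2.** *Let $n,C\ge1$ and $j,f\ge0$ be integers, and put $F=jn+f$. Suppose that $F\ge n$ and $Cn^2+j\le2nF$. For generic complex matrices $T_c^{(t)}$ of size $n\times n$, $E_c$ of size $f\times n$, and $E'_c$ of size $n\times f$, the system*

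$$
\begin{aligned}
\sum_cW_c(T_c^{(t)})^T&=0,&\sum_cW_c^TT_c^{(t)}&=0\qquad(1\le t\le j),\\
\sum_cW_cE_c^T&=0,&\sum_cW_c^TE'_c&=0
\end{aligned} \tag{7.3}
$$

*has no nonzero solution $W=(W_1,\dots,W_C)$ in $n\times n$ matrices.*

*Proof. Step 1: The conditions imposed by a fixed $W$.*

Let $W\ne0$. Let $x$ be the dimension of the sum of the column spaces of the $W_c$, and let $y$ be the corresponding dimension for rows. Choosing bases $K,K'$ of these spaces, write $W_c=K\bar W_cK'^T$, where $\bar W_c$ is $x\times y$. Define

$$
\operatorname{End}(\bar W)=\{(\alpha,\beta)\in\mathbb C^{x\times x}\times\mathbb C^{y\times y}:\ \alpha\bar W_c=\bar W_c\beta\ \text{for all }c\},
$$

and let $e$ be its dimension. The columns of the $\bar W_c$ span $\mathbb C^x$, and their rows span $\mathbb C^y$. Hence each of $\alpha,\beta$ determines the other.

The last two equations of (7.3) impose $xf$ and $yf$ independent linear conditions on $E$ and $E'$. The first two say that $T^{(t)}$ annihilates, under the entrywise bilinear pairing, the spaces

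$$
\{(QW_c)_c:Q\in\mathbb C^{n\times n}\}\quad\text{and}\quad\{(W_cQ)_c:Q\in\mathbb C^{n\times n}\}.
$$

Their dimensions are $nx$ and $ny$. Comparing row and column spaces shows that a tuple lies in both exactly when it has the form $(K\alpha\bar W_cK'^T)_c$ with $(\alpha,\beta)\in\operatorname{End}(\bar W)$. The intersection thus has dimension $e$. In total, $W$ imposes $(x+y)F-je$ independent conditions on $(T,E,E')$.

Let $\Sigma$ be the set of all $W$ with given $(x,y,e)$. It is constructible and invariant under nonzero scaling. We shall prove that

$$
\dim\Sigma+je\le(x+y)F. \tag{7.4}
$$

Once $W$ is taken up to scale, (7.4) shows that the data admitting a solution in $\Sigma$ have positive codimension. There are finitely many triples $(x,y,e)$, so the lemma will follow.

*Step 2: A numerical inequality, and the case $j=0$.*

For $0\le u,v\le n$, put $h(u,v)=u(n-u)+v(n-v)$. Then

$$
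n(u+v)=2uv+h(u,v)+(u-v)^2.
$$

The hypotheses give $2F/n\ge C+j/n^2$ and $F/n\ge\max\{j,1\}$. Therefore

$$
F(u+v)\ge\Big(C+\frac j{n^2}\Big)uv+\max\{j,1\}\big(h(u,v)+(u-v)^2\big). \tag{7.5}
$$

Let $\bar\Sigma$ be the set of tuples $\bar W$ arising from $\Sigma$. Choosing the two subspaces and then $\bar W$ gives

$$
\dim\Sigma\le h(x,y)+\dim\bar\Sigma. \tag{7.6}
$$

If $j=0$, then (7.4) follows from (7.5), (7.6), and $\dim\bar\Sigma\le Cxy$. Assume from now on that $j\ge1$.

*Step 3: Counting by Jordan type.*

The *type* of a pair $(\alpha,\beta)$ records the Jordan block sizes of both matrices at each eigenvalue of either one, without recording the values of the eigenvalues. There are finitely many types.

For an eigenvalue $\lambda$ and an integer $b\ge1$, count the Jordan blocks of $\alpha$ and of $\beta$ at $\lambda$ that have size at least $b$. List the nonzero pairs of counts as $(u_i,v_i)$, for $1\le i\le\nu$. Then $\sum_iu_i=x$ and $\sum_iv_i=y$, and there are at most $\nu$ distinct eigenvalues.

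By Frobenius's formula, the solutions $V$ of $\alpha V=V\beta$ form a space of dimension $\sum_iu_iv_i$. The same formula shows that the conjugacy classes of $\alpha$ and $\beta$ have dimensions

$$
\delta_1=x^2-\sum_iu_i^2,\qquad\delta_2=y^2-\sum_iv_i^2.
$$

Thus the pairs of this type form a set of dimension at most $\delta_1+\delta_2+\nu$. Their first and second components form sets of dimensions at most $\delta_1+\nu$ and $\delta_2+\nu$.

For each $\bar W\in\bar\Sigma$, some type occupies an $e$-dimensional subset of $\operatorname{End}(\bar W)$. Fix a type for which this happens on a constructible subset of $\bar\Sigma$ of full dimension. Counting the triples $(\bar W,\alpha,\beta)$ in two ways gives

$$
\dim\bar\Sigma+e\le\delta_1+\delta_2+\nu+C\sum_iu_iv_i. \tag{7.7}
$$

Both projections are injective on $\operatorname{End}(\bar W)$, so $e\le\delta_1+\nu$ and $e\le\delta_2+\nu$. Put

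$$
H=\sum_ih(u_i,v_i)=h(x,y)+\delta_1+\delta_2.
$$

Then $e\le\nu+H/2$. Adding $j-1$ times this inequality to (7.6) and (7.7), we obtain

$$
\dim\Sigma+je\le\sum_{i=1}^{\nu}\Big(j+Cu_iv_i+\frac{j+1}2h(u_i,v_i)\Big). \tag{7.8}
$$

*Step 4: Bounding each summand.*

For $(u,v)=(u_i,v_i)$, define

$$
\sigma=F(u+v)-j-Cuv-\frac{j+1}2h(u,v).
$$

By (7.5),

$$
\sigma\ge j\Big(\frac{uv}{n^2}+(u-v)^2-1\Big)+\frac{j-1}2h(u,v).
$$

If $u\ne v$, or if $u=v=n$, the right side is nonnegative. Otherwise, $1\le u=v<n$, and $h(u,v)/2=u(n-u)$ is a positive integer. In that case, $\sigma$ is an integer greater than $-j+(j-1)=-1$.

Hence $\sigma\ge0$ in all cases. The right side of (7.8) is therefore at most $F\sum_i(u_i+v_i)=F(x+y)$, which proves (7.4). ∎

*Proof of Thm. 3.2.* Put $k=\kappa$. Since $km\le L$, we may let $A_r^0=B_r^0$ select the $r$th group of $m$ coordinates. A tuple $W$ annihilates the image of the differential of $\mu_{\mathcal G}$ at $(A^0,B^0)$ exactly when

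$$
\sum_cW_c\big(G_c(B_r^0)^T\big)^T=0,\qquad\sum_cW_c^TA_r^0G_c=0\qquad(1\le r\le k). \tag{7.9}
$$

Divide the leading $km\times km$ part of $G_c$ into $k^2$ blocks of size $m\times m$. Each block occurs in both families of equations in (7.9). Stack the $k$ blocks of size $(L-km)\times m$ below this part to form $E_c$. Concatenate the $k$ blocks to its right to form $E_c'$.

These matrices use disjoint entries of $\mathcal G$. Thus (7.9) is the system (7.3) with

$$
n=m,\qquad j=k^2,\qquad f=k(L-km),\qquad F=kL.
$$

The inequality $Cm^2+k^2\le2kmL$ holds by (3.2). By Lemma 7.2, the differential is surjective for generic $\mathcal G$, and in particular for some real $\mathcal G^0$.

It follows that $\Theta(\mathcal G,A,B)=(\mathcal G,\mu_{\mathcal G}(A,B))$ is a submersion at $(\mathcal G^0,A^0,B^0)$. Its complex image contains a nonempty Zariski-open set $\Omega_{\mathbb C}$, and its real image contains a nonempty Euclidean-open set $\Omega_{\mathbb R}$.

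Now consider the polynomial map

$$
\Psi(\mathcal G,U_1,U_2)=\big(\mathcal G,(D(U_1G_cU_2^T))_c\big).
$$

Since $k\le\rho$, Lemma 7.1(a) shows that every value of $\Theta$ is a value of $\Psi$, over either field. Hence $\Psi^{-1}(\Omega_{\mathbb C})$ and $\Psi^{-1}(\Omega_{\mathbb R})$ are nonempty and open in their respective topologies.

After discarding rank-deficient $U_1,U_2$, we have $\mathsf{akr}_{\mathbb C}\le k$ on the first set and $\mathsf{akr}\le k$ on the second. Removing the exceptional algebraic set of Thm. 3.1 gives equality. ∎

*Proof of Cor. 3.1.* Here $\rho=\mathsf{kr}_D\le d\le m$ and $L=dm$. For $1\le k\le\rho$, the inequality in (3.2) with $n=m$ reads $2kd-C\ge k^2/m^2$. Its right side lies in $(0,1]$, so it is equivalent to $C<2kd$. Thus $\min\{\rho,\kappa\}$ equals the right side of (3.3).

If $\kappa\le\rho$, then $\kappa m\le L$, and Thms. 3.1 and 3.2 give both assertions. If $\kappa>\rho$, then Thm. 3.1 and $\mathsf{akr}\le\mathsf{kr}_D$ give $\mathsf{akr}_{\mathbb C}=\mathsf{akr}=\rho$ generically. ∎

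### 7.3 Proofs of Thm. 3.3 and Cor. 3.2

We shall find a real zero of $\mu_{\mathcal G}$ at which its differential is surjective. Scaling will then give every target.

We use the following classical fact; see [15], [16]. For $0<a<\ell$, there is a ring isomorphism

$$
H^*(\operatorname{Gr}_{2a}(\mathbb R^{2\ell});\mathbb Q)\ \cong\ H^*(\operatorname{Gr}_a(\mathbb C^\ell);\mathbb Q) \tag{7.10}
$$

that halves degrees. It sends the $i$th Pontryagin class of the real tautological bundle to the $i$th Chern class of the dual complex tautological bundle. The idea of using this correspondence to force real solutions comes from real enumerative geometry [16], [17]. The complex bundle below is of the kind used in [14].

*Proof of Thm. 3.3.* Put $a=\lceil m/2\rceil$ and $\ell=\lfloor L/2\rfloor$. It suffices to treat $m=2a$ and $L=2\ell$. In the general case, we pad the targets with zeros and use only the leading $2\ell\times2\ell$ part of each $G_c$. We then delete any extra row of the factors and append a zero column if necessary.

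By (3.4), we have $2(\ell-a)\ge Ca$. Since $C\ge2$, also $\ell-a\ge a$.

*Step 1: A complex characteristic class is nonzero.*

Let $S_1,S_2$ be the tautological bundles on $\operatorname{Gr}_a(\mathbb C^\ell)\times\operatorname{Gr}_a(\mathbb C^\ell)$. By restriction, a tuple of $C$ bilinear forms on $\mathbb C^\ell$ defines a section of $(S_1^*\otimes S_2^*)^{\oplus C}$. These sections span every fiber. By Sard's theorem, almost all of them are transverse to the zero section.

Consider the forms

$$
\begin{bmatrix}0&E'_c\\E_c&0\end{bmatrix},\qquad c=1,\dots,C,
$$

where the leading zero block is $a\times a$ and $E,E'$ are generic. Their section vanishes at the pair of leading coordinate subspaces. Lemma 7.2, with $n=a$, $j=0$, and $f=\ell-a$, shows that this zero is transverse.

All nearby sections therefore have a zero, and some of them are transverse everywhere. The zero set of such a section is a nonempty smooth projective variety that represents the top Chern class. It has positive degree, so this class is nonzero. In terms of the Chern roots $x_i$ of $S_1^*$ and $y_t$ of $S_2^*$,

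$$
\prod_{i,t=1}^a(x_i+y_t)^C\ne0.
$$

Multiplying the degree-$2b$ cohomology of the second Grassmannian by $(-1)^b$ is a ring automorphism. Applying it gives

$$
\prod_{i,t=1}^a(x_i-y_t)^C\ne0. \tag{7.11}
$$

*Step 2: Every real section has a zero.*

Now let $S_1,S_2$ be the tautological bundles on the product of two Grassmannians of oriented $2a$-planes in $\mathbb R^{2\ell}$. The core $\mathcal G$ defines a section of the oriented real bundle $(S_1^*\otimes S_2^*)^{\oplus C}$.

By the splitting principle, we may compute as though $S_1$ and $S_2$ were sums of oriented plane bundles with Euler classes $\xi_i$ and $\eta_t$. Their Pontryagin classes are the elementary symmetric functions of the $\xi_i^2$ and of the $\eta_t^2$. The real tensor product of two such plane bundles has Euler class $\pm(\xi_i+\eta_t)(\xi_i-\eta_t)$. Our bundle thus has Euler class

$$
\pm\prod_{i,t=1}^a(\xi_i^2-\eta_t^2)^C.
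$$

This polynomial in the Pontryagin classes is pulled back from the unoriented Grassmannians. There, (7.10) identifies it, up to sign, with the nonzero class (7.11). Pullback along a finite covering is injective on rational cohomology. The Euler class is therefore nonzero, and every continuous section vanishes somewhere.

*Step 3: From one zero to every target.*

The real sections defined by $\mathcal G$ also span every fiber. Hence, for almost every $\mathcal G$, the section is transverse to the zero section. Choose one of its zeros, and let the rows of $A^0$ and $B^0$ be bases of the two subspaces. Then $\mu_{\mathcal G}(A^0,B^0)=0$, and transversality says that the differential of $\mu_{\mathcal G}$ is surjective there.

The values of $\mu_{\mathcal G}$ on matrices of full row rank therefore contain a neighborhood of zero. Given $X=(X_c)_c$, choose $\varepsilon>0$ and such matrices $A,B$ with $\mu_{\mathcal G}(A,B)=\varepsilon X$. Then $P_1=\varepsilon^{-1}AU_1^\dagger$ and $P_2=BU_2^\dagger$ have the required properties. ∎

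*Proof of Cor. 3.2.* For even $m$ and $L$, condition (3.4) is $L\ge(C+2)m/2$. If instead $L\le Cm/2$, then $2mL-1<Cm^2$, so $\kappa\ge2$ and Thm. 3.1 applies. Substituting $L=dm$ gives the last assertion. ∎

### 7.4 Proof of Cor. 3.3

The core $\mathcal G\times_3RU_3$ is a surjective linear image of $\mathcal G$. Thus $\mathcal Y$ satisfies Asm. 2.1 with $s$ spectral components and spectral factor $I_s$. Since spatial and spectral degradation commute, $\mathcal X\times_3R$ results from applying $D$ to each band of $\mathcal Y$.

Multiplying the first equation of any $k$-term fit by $R$ in the third mode shows that its factors form a surrogate for $D$ on $\mathcal Y$. If $s\ge2kd$, then the value of $\kappa$ for $\mathcal Y$ exceeds $k$. Thm. 3.1 now proves the second assertion.

If $s\le2d-2$, Thm. 3.3 gives $P_1,P_2$ of full row rank with $\mathcal Y\times_1P_1\times_2P_2=\mathcal X\times_3R$. Put

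$$
\mathcal Z'=\mathcal Y\times_3R^\dagger+\mathcal X\times_1P_1^\dagger\times_2P_2^\dagger\times_3(I_S-R^\dagger R).
$$

Since $R$ has full row rank, $\mathcal Z'\times_3R=\mathcal Y$. Moreover,

$$
\mathcal Z'\times_1P_1\times_2P_2=\mathcal X\times_3R^\dagger R+\mathcal X\times_3(I_S-R^\dagger R)=\mathcal X.
$$

This proves the first assertion. ∎
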